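# The Complexity of Orthogonal Distance Regression for Polynomials in One Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Boggs, Byrd and Schnabel showed that a trust region step for orthogonal distance regression (ODR) costs the same order of work as a step for ordinary least squares. We ask whether this parity extends to finding the best fit, and take as the model a polynomial of degree $d$ in one variable. For $n$ equally weighted points in $[-1,1]^2$, with $d$ part of the input, we prove that computing the optimal sum of squares to within 1 is strongly NP-hard. Under the Exponential Time Hypothesis it cannot be done in time $2^{d^{1/2-\mu}}n^{O(1)}$ for any $\mu>0$, nor in time $O(n^{cd})$ for any sufficiently large fixed $d$, where $c>0$ is an absolute constant. The exponent $1/2$ and the linear dependence on $d$ are both optimal: a fit within 1 of the optimum can be found in time $\exp(O(\sqrt d\log^6 n))$ and also in time $n^{O(d)}$, up to a polynomial in the input length.

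## 1. Introduction

Fitting a polynomial to points in the plane is among the most familiar estimation problems. Let $(x_i,y_i)$, $i=1,\dots,n$, be the data, and let $\Pi_d$ denote the real polynomials of degree at most $d$. If only the ordinates contain errors, one solves

$$\min_{P\in\Pi_d}\ \sum_{i=1}^n (P(x_i)-y_i)^2, \tag{1.1}$$

which takes $O(nd^2)$ operations. If the abscissae also contain errors, one minimizes the sum of the squared distances to the graph,

$$\Phi(P)=\sum_{i=1}^n\min_{\delta_i}\left[(P(x_i+\delta_i)-y_i)^2+\delta_i^2\right],\qquad \Phi_*=\inf_{P\in\Pi_d}\Phi(P). \tag{ODR}$$

A common weight $\sigma^2$ on the terms $\delta_i^2$ can be absorbed by rescaling $x$.

Boggs, Byrd and Schnabel [BogBS87] showed that the $n$ extra unknowns do not increase the order of the work in a Levenberg–Marquardt step. Their convergence theory concerns stationary points, and their experiments exhibit multiple solutions. Here we determine the cost of finding the best one.

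We take rational data in $[-1,1]^2$, with repetitions allowed and $n\ge2$. Thus $\Phi_*\le\Phi(0)\le n$. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $\nu$ variables and clauses in total cannot be solved in time $2^{o(\nu)}$ [ImpPZ01].

Section 2 gives a global algorithm with two running time bounds (Theorem 2.4). Section 3 analyzes (ODR) near a prescribed curve. Section 4 applies that analysis to two examples. The first proves strong NP-hardness and, under ETH, excludes time $2^{d^{1/2-\mu}}n^{O(1)}$ (Theorem 4.3). The second, a perturbed parabola, excludes time $O(n^{cd})$ under ETH for every large fixed degree (Theorem 4.5). These are worst-case results. The lower bounds say nothing about quadratics or cubics, and the algorithm serves to show sharpness and is not intended for practice.

The literature on (ODR) consists mainly of local methods, such as [SchT85] and [BogBS87]. For $d=1$ the singular value decomposition applies [GolV80]. The closest hardness results we know concern weighted low-rank approximation [GilG11], planar $k$-means [MahNV12], and polynomial reconstruction over finite fields [GolRS00]. We know of no earlier lower bound for (ODR) with a polynomial in one variable.

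Several of our tools are borrowed. The algorithm uses the expansions of the fast multipole method [GreR87] and the method of searching over Voronoi separators [HwaCL93], [MarP22]. The first example uses planar one-in-three wiring, as in [MooR01]. The second routes a large constraint graph through a small one, as in [Mar10].

## 2. The Algorithm

Let $0<\varepsilon\le1$. We may assume $1\le d\le n$, since degree $n$ already gives $\Phi_*=0$. Let $N$ be the least power of two above $Cn/\varepsilon$, where $C$ is a large absolute constant. Put

$$s=N^{-18},\qquad G=s\mathbb Z\cap[-N,N).$$

Let $\mathcal F$ consist of the real polynomials $\pm(1+N^{-5})^l\prod(x-\zeta)$ of degree at most $d$, where $l$ is an integer and

$$|l|\le N^8,\qquad \operatorname{Re}\zeta\in s(\mathbb Z+\tfrac12),\qquad \operatorname{Im}\zeta\in s\mathbb Z,\qquad |\zeta|\le2N^6 .$$

For $P\in\mathcal F$ and $u\in G$, clip $P(u)$ to $[-N,N]$, and choose $\hat y(u)\in s\mathbb Z\cap[-N,N]$ within $N^{-3}$ of the result. Join $(u,\hat y(u))$ to $(u+s,\hat y(u+s))$ by one horizontal step of the lattice $s\mathbb Z^2$ followed by vertical steps. We call the resulting lattice path a *trace* of $P$. Its *cost* is the sum of the squared distances from the data to its vertex set.

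**Proposition 2.1.** (a) Some $P\in\mathcal F$ has all its traces of cost at most $\Phi_*+\varepsilon/2$.

(b) If a trace of $P\in\mathcal F$ has cost $c\le n+1$, then $\Phi(P)\le c+\varepsilon/2$.

**Proof.** In (b), the vertices nearest to the data have heights of modulus less than $N-1$. By the intermediate value theorem they lie within $2N^{-3}$ of the graph. Hence $\sqrt{\Phi(P)}\le\sqrt c+2N^{-3}\sqrt n$, which suffices.

For (a), start from $P$ with $\Phi(P)\le\min(n,\Phi_*+\varepsilon/4)$. The points $(\xi,P(\xi))$ of its graph nearest to the data, which we call feet, lie in $[-N/4,N/4]^2$. It is enough to produce a member of $\mathcal F$ whose traces pass within $O(N^{-3})$ of every foot.

First replace each factor $x-\zeta$ with $|\zeta|>N^6$ by $-\zeta$. This changes the heights of the feet by $O(N^{-3})$.

The graph may be arbitrarily steep, so we spread the roots before rounding them. Put $h=N^{-12}$. Let $a_1\le\dots\le a_m$ be the real parts, with multiplicity, of the roots with $|\operatorname{Im}\zeta|\le h$, and set

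$$\phi(x)=x+2h\,\#\{j:a_j<x\}.$$

Replace the $j$th of these roots by $a_j'=a_j+(2j-1)h$, and every other root $a+ib$ by $\phi(a)+ib$. Call the result $P_1$. Its real roots are simple and at least $2h$ apart. We have

$$|\phi(\xi)-a_j'|\ge|\xi-a_j|+h,\qquad |\phi(\xi)-\phi(a)|\ge|\xi-a|,$$

and $\phi(\xi)>a_j'$ exactly when $\xi>a_j$. In passing from $P(\xi)$ to $P_1(\phi(\xi))$, therefore, a nonzero value keeps its sign, and the modulus of each factor grows by an amount in $[0,2dh]$. There are two cases.

1. No $a_j$ is within $N^{-5}$ of $\xi$. Then every factor whose modulus changes had modulus at least $N^{-5}$, so $P_1(\phi(\xi))=(1+O(N^{-5}))P(\xi)$.
2. Otherwise $P_1$ changes sign within $O(N^{-5})$ of $\xi$, and $P(\xi)$ lies between $0$ and $P_1(\phi(\xi))$.

Now round the roots, preserving conjugacy, and round $\phi(\xi)$ to $G$. Every root is at distance at least $h$ from $\phi(\xi)$, so the value changes by a factor $1+O(ds/h)=1+O(N^{-5})$. Each real root gives a sign change between consecutive grid points.

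Finally move the leading coefficient to the nearest permitted value. The monic part has modulus between $e^{-N^2}$ and $e^{N^2}$ on $G$. Consequently the clipped values change by $O(N^{-4})$, even if the coefficient was outside the permitted range.

In case 1 every trace has a vertex within $O(N^{-3})$ of the foot. In case 2 the same follows because a trace passes through all intermediate lattice heights. ∎

Since $|\mathcal F|=N^{O(d)}$, enumeration already gives one algorithm. For large $d$ we break the traces into pieces with short descriptions.

**Proposition 2.2.** In time $\exp(O(\log^3N))$ one can build an acyclic digraph with marked initial and final nodes, whose arcs are labelled by lattice paths called *pieces*, with the following properties.

(a) Along any path from an initial to a final node, the pieces, joined by single horizontal steps, form a trace of some $P\in\mathcal F$. Such a $P$ can be recovered within the same time bound.

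(b) Every $P\in\mathcal F$ has a trace that arises from a path with at most $K=O(d\log N)$ arcs.

**Proof.** Consider the half-open dyadic subintervals $J$ of $[-4N^6,4N^6)$ of length at least $s/4$. Call $J$ *separated* from $\zeta$ if $\operatorname{dist}(\operatorname{Re}\zeta,J)\ge|J|$. Say that $J$ *receives* $\zeta$ if it is separated from $\zeta$ and its parent is not. In that case $\operatorname{dist}(\operatorname{Re}\zeta,J)\le3|J|$. For each $u\in G$, every root is received by exactly one interval containing $u$.

If $J$ has midpoint $c$ and receives $\zeta$, then on $J$

$$\log|u-\zeta|=\log|c-\zeta|-\operatorname{Re}\sum_{l\ge1}\frac1l\left(\frac{u-c}{\zeta-c}\right)^l,\qquad \left|\frac{u-c}{\zeta-c}\right|\le\frac13 .$$

Keep $O(\log N)$ terms, write them in the variable $(u-c)/|J|$, and round the coefficients to multiples of $N^{-7}$. The error is at most $N^{-6}$. Let $T_J$ be the sum of these polynomials over the roots received by $J$. It is described by $O(\log^2N)$ bits. From $\sum_{J\ni u}T_J(u)$, the leading coefficient, and the parity of the number of real roots to the right of $u$, we can compute an admissible $\hat y(u)$.

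Now sweep nondeterministically from left to right, in steps of $s/2$. Choose each linear or quadratic factor of $P$ on reaching the real part of its roots, and output $\hat y(u)$ on reaching $u\in G$. The state records:

- the position, the leading coefficient, the degree used, and the last output;
- the parity of the number of real roots still to come, guessed at the start and checked at the end;
- for each $J$ within distance $3|J|$ of the position, a guess of $T_J$ and the partial sum accumulated so far.

When an interval is dropped, or the sweep ends, its guess must equal its sum. Only $O(\log N)$ intervals are active at once, so there are $\exp(O(\log^3N))$ states. Every accepting run outputs a trace of the polynomial it chose, and every $P\in\mathcal F$ has an accepting run.

The nodes of the digraph are the states at points of $G\cup\{N\}$, taken just before any output there. Initial nodes are the reachable states at $-N$. Final nodes are the states at $N$ from which acceptance is reachable. Put an arc between two states at the ends of a dyadic interval $J$ if a run joins them and one of the following holds:

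- $|J|=s$;
- the run chooses no root with real part in $J$, and has $T_{J'}=0$ for all $J'\subsetneq J$.

In either case the first state determines the part of the trace over $J$, which is the label. The construction and the recovery of $P$ are reachability computations. This proves (a).

For (b), partition $[-N,N)$ into the maximal dyadic intervals that have length $s$ or are separated from every root. Each root fails to be separated from only $O(1)$ intervals of each length, so there are $O(d\log N)$ parts. ∎

The cost is not a sum over pieces, because a data point may be nearest to a piece far from its own abscissa. The next result deals with this.

**Proposition 2.3.** Let $H\ge N$ bound the size of this digraph. In time $H^{O(\sqrt K\log^2K)}$ one can find a path from an initial to a final node whose trace costs no more than that of any such path with at most $K$ arcs.

**Proof.** Fix a best path with at most $K$ arcs. We first decompose its trace, and then describe a search that encounters the decomposition. Displace the data symbolically so that they avoid all lines used below.

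*Tiles.* The sites are the vertices of the trace and the three points $(\pm10N,-10N)$, $(0,10N)$. These three form the convex hull and are never nearest to a data point. Count each of them as an additional piece.

Take a Delaunay triangulation of the sites, and let $c_t$ be the circumcenter of a triangle $t$. A *spoke* is a segment from $c_t$ to a vertex of $t$. To an interior edge $pq$, lying between triangles $t$ and $t'$, assign the tile with boundary $p,c_t,q,c_{t'}$. The tiles partition the data, and a data point in this tile has $p$ or $q$ as a nearest site.

The closed disc having a step of the trace as diameter contains no other site. Each step is therefore a Delaunay edge and crosses its dual Voronoi edge. For each step $pq$ within a piece, cut the dual edge into two pendant edges, and cut the tile into the corresponding triangles $pqc_t$ and $pqc_{t'}$.

*Clusters.* The dual graph, including a vertex for the outer face, is cubic. The steps within pieces form a forest, so the dual stays connected after cutting, and its faces now correspond to the pieces.

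Delete leaves repeatedly, and call the remaining vertices of degree three *hubs*. A *cluster* is a remaining path between hubs, together with the deleted trees hanging from it. By Euler's formula there are $O(K)$ hubs and clusters. Each cluster is incident with at most two hubs and two pieces, and this incidence graph is planar. Consecutive pieces share a cluster, namely the one containing the dual of the step between them.

For a set $\mathcal A$ of clusters, let $Z(\mathcal A)$ be the data in its tiles. Each point of $Z(\mathcal A)$ has a nearest site in a piece incident with $\mathcal A$.

*Short descriptions.* Extend a spoke along the piece in which it ends, as far as the first vertex of that piece. The data whose upward vertical rays cross this extended spoke an odd number of times form a *basic set*. By trying all pieces, vertices and possible circumcenters, we can list $H^{O(1)}$ sets that include all basic sets.

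Suppose that $w$ hubs are incident both with $\mathcal A$ and with its complement. Add the boundaries of the tiles of $\mathcal A$ modulo 2. The spokes cancel in pairs, except at these $w$ hubs and at the three triangles along the hull. What remains is a cycle consisting of $O(w+1)$ spokes and some forest edges.

Adding the corresponding extended spokes leaves a set of forest edges with at most one vertex of odd degree in each piece. Such a set is empty. Hence $Z(\mathcal A)$ is a symmetric difference of $O(w+1)$ basic sets.

*Separators.* In a planar graph on $m$ weighted vertices, removing $O(\sqrt m)$ vertices leaves two nonadjacent parts, each of at most two thirds of the total weight [LipT79]. Apply this to the incidence graph, with unit weights on $\mathcal A$, and put the removed clusters on either side. This splits $\mathcal A$ into two sets of size at most $\frac23|\mathcal A|+O(\sqrt K)$ that share $O(\sqrt K)$ hubs and pieces.

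Start with all clusters, and split until the sets have size $O(\sqrt K)$. The depth is $O(\log K)$, and every set that occurs has $w=O(\sqrt K\log K)$.

*The search.* A call receives a set of fixed arcs, a subset $Z$ of the data, and a list of *gaps*, which are pairs of nodes still to be joined. At the top there is one gap, from an initial to a final node, and we try all such pairs.

The call tries every way of fixing $O(\sqrt K)$ further arcs and inserting them into the gaps. This subdivides the gaps, and a gap with equal ends is discarded. If no gap remains, the value is the sum of the squared distances from $Z$ to the fixed pieces.

Otherwise the call tries every division of the gaps into two lists, and every symmetric difference $Y$ of $O(\sqrt K\log K)$ listed sets. It recurses on $Z\cap Y$ with the first list and on $Z\setminus Y$ with the second, passes all fixed arcs to both, and adds the two values. The least value found is returned. Calls beyond depth $O(\log K)$ return $+\infty$. Each call has $H^{O(\sqrt K\log K)}$ choices, which gives the stated time.

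Every finite value is at least the cost of the path that was assembled. Conversely, follow the splitting above. At each split fix the shared pieces of the trace, and at the last level fix all its pieces incident with $\mathcal A$. Consecutive unfixed pieces share a cluster, so each gap belongs entirely to one side. These choices are among those tried, and they charge each data point its exact squared distance to the best trace. ∎

**Theorem 2.4.** For $n$ rational points in $[-1,1]^2$, $d\ge1$ and $0<\varepsilon\le1$, one can compute $\Phi_*$ to within $\varepsilon$, and find $P\in\Pi_d$ with $\Phi(P)\le\Phi_*+\varepsilon$, in time

$$\min\left\{(n/\varepsilon)^{O(d)},\ \exp\!\big(O(\sqrt d\,\log^6(n/\varepsilon))\big)\right\}$$

times a polynomial in the input length.

**Proof.** Either enumerate $\mathcal F$, or apply Propositions 2.2 and 2.3 with $\log H=O(\log^3N)$ and $K=O(d\log N)$. By Proposition 2.1(a) we obtain a trace of cost at most $\Phi_*+\varepsilon/2$. Proposition 2.1(b) completes the proof. ∎

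## 3. Local Perturbation Analysis

Both lower bounds confine the fit to a neighborhood of a known curve. We then add data points that have several nearest points on that curve. Each of these contributes a concave term to the objective.

Let $M\ge2$. A *configuration of size $M$* consists of the following.

- A degree $1\le d\le M$, an interval $I=[-A,A]$ with $2\le A\le M$, and $g\in C^2(I)$ with $|g|,|g'|,|g''|\le M$. Write $\Gamma(x)=(x,g(x))$.
- A set $X\subset[-A+1,A-1]$ of at most $M$ nodes, with numbers $a_\xi\in[1/M,M]$ and $t_\xi\in[-M,M]$.
- At most $M$ *probes*. Probe $k$ has a weight $c_k\in[1/M,M]$, an offset $v_k\in\mathbb R^2$ with $|v_k|\le M$, a nonempty set $F_k\subset X$, and a disc of center $z_k$ and radius $r_k$ lying in the strip $|x|\le A-1$.

We require $|\Gamma(\xi)-z_k|=r_k$ for $\xi\in F_k$, and

$$|\Gamma(x)-z_k|^2-r_k^2\ \ge\ \operatorname{dist}(x,F_k)^2/M\qquad(x\in I). \tag{3.1}$$

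With $e_2=(0,1)$, define $\Psi=S+T$ by

$$S(Q)=\sum_{\xi\in X}a_\xi(Q(\xi)-t_\xi)^2,\qquad T(Q)=\sum_k2c_k\min_{\xi\in F_k}(\Gamma(\xi)-z_k)\cdot(Q(\xi)e_2-v_k).$$

Given $\eta>0$, form a weighted data set from the following points:

1. $(\xi,g(\xi)+\eta t_\xi)$, with weight $a_\xi(1+g'(\xi)^2)/\eta$, for each node;
2. $z_k+\eta v_k$, with weight $c_k$, for each probe;
3. $\Gamma(u)$, with weight $\eta^{-1/2}$, for each multiple $u$ of $A/(8d^2)$ in the interior of $I$.

Put $\Phi_0=\sum c_kr_k^2$. Let $\|\cdot\|$ denote the norm of $C^1(I)$.

**Lemma 3.1.** There is an absolute constant $\kappa$ with the following property. If $\eta=M^{-\kappa}$ and some $P_0\in\Pi_d$ satisfies $\|P_0-g\|\le\eta^2$, then the weighted optimum satisfies

$$\inf_{P\in\Pi_d}\Psi\!\left(\frac{P-g}{\eta}\right)-\frac1M\ \le\ \frac{\Phi_*-\Phi_0}{\eta}\ \le\ \inf_{Q\in\Pi_d,\ \|Q\|\le M}\Psi(Q)+\frac1M. \tag{3.2}$$

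**Proof.** In this proof $O(\cdot)$ hides a power of $M$ that is independent of $\kappa$, and $\kappa$ is taken large. Let $E=P-g$ and $e=\|E\|+\eta$. Suppose first that $e=O(\eta^{1/4})$.

For a point of type 1, the vertical residual is $\Delta=E(\xi)-\eta t_\xi=O(e)$. Its nearest point on the graph has $|x-\xi|\le|\Delta|$. On that interval the graph is within $O(e|\Delta|)$ of the line through $(\xi,P(\xi))$ with slope $g'(\xi)$. The squared distance is thus $(1+O(e))\Delta^2/(1+g'(\xi)^2)$.

For a point of type 2, set $\ell(x)=(\Gamma(x)-z_k)\cdot(E(x)e_2-\eta v_k)$, so that $\ell'=O(e)$. For $x\in I$, its squared distance to $(x,P(x))$ is

$$|\Gamma(x)-z_k|^2+2\ell(x)+O(e^2).$$

If $\xi\in F_k$ is nearest to $x$, then (3.1) gives

$$|\Gamma(x)-z_k|^2-r_k^2+2\ell(x)-2\ell(\xi)\ \ge\ \frac{|x-\xi|^2}{M}-O(e)|x-\xi|\ \ge\ -O(e^2).$$

Points with $x\notin I$ are at distance at least $r_k+\frac12$. The squared distance to the graph is therefore $r_k^2+2\min_{F_k}\ell+O(e^2)$.

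Writing $\rho_u$ for the distances from the points of type 3 to the graph, we obtain

$$\Phi(P)=\Phi_0+\eta\big[(1+O(e))S(E/\eta)+T(E/\eta)\big]+O(e^2)+\eta^{-1/2}\sum_u\rho_u^2. \tag{3.3}$$

For $P=P_0+\eta Q$ with $\|Q\|\le M$, we have $\rho_u\le e=O(\eta)$ and $E/\eta=Q+O(\eta)$. This gives the upper bound in (3.2). It also gives $\Phi(P_0)=\Phi_0+O(\eta)$.

For the lower bound, take any $P$ with $\Phi(P)\le\Phi(P_0)$. Then $\rho=\max\rho_u=O(\eta^{1/4})$. Within $\rho$ of each $u$ there is a point $u'$ with $(P-P_0)(u')=O(\rho+\eta^2)$, and every point of $I$ is within $A/(4d^2)$ of some $u'$. Markov's inequality, $\max_I|R'|\le(d^2/A)\max_I|R|$ for $R\in\Pi_d$, now gives $e=O(\rho+\eta)$.

So (3.3) applies, and the sum of its last two terms is at least $-O(\eta^2)$. Since $|T|=O(1+\sqrt S)$ and $\Phi(P)\le\Phi_0+O(\eta)$, it follows that $S(E/\eta)=O(1)$. Hence

$$\Phi(P)\ge\Phi_0+\eta\big(\Psi(E/\eta)-O(\eta^{1/4})\big).\qquad ∎$$

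**Corollary 3.2.** Assume the hypotheses of Lemma 3.1, and that the configuration can be computed to any fixed inverse power of $M$ in time $M^{O(1)}$. In that time one can construct an unweighted instance in $[-1,1]^2$, with $n=M^{O(1)}$ points and coordinates of $O(\log n)$ bits, such that knowing its optimum to within 1 determines the middle term of (3.2) to within $1/M$.

**Proof.** Shrink the plane by a factor $B=M^{O(1)}$ so that the data fit in the square. This preserves $\Pi_d$ and divides $\Phi_*$ by $B^2$. Moving each point by at most $\tau$ changes $\sqrt{\Phi_*}$ by at most $\tau$ times the square root of the total weight. Changing the weights by factors $1\pm\tau$ changes $\Phi_*$ by such a factor.

We may therefore round coordinates and weights to multiples of $1/W$, where $W=M^{O(1)}$ is a sufficiently large power of two. Repeat a point of weight $w$ exactly $Ww$ times. An error of 1 in the new optimum corresponds to an error of $B^2/(W\eta)$ in (3.2). ∎

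## 4. Examples and Lower Bounds

We state the lower bounds for computing $\Phi_*$. They also apply to finding a rational $P$ with $\Phi(P)\le\Phi_*+1$, since $\Phi(P)$ can be approximated in polynomial time by root isolation.

### Example 1. A corrugated triangle wave

Assign a sign $s_\xi=\pm1$ to each point $\xi$ of $\mathbb Z^2$. Call a unit square *upper*, and put $\chi=1$, if both coordinates of its lower left corner are odd. Call it *lower*, and put $\chi=-1$, if both are even. Every point lies on one square of each kind, and every edge lies on one of these squares.

A *constraint* consists of such a square and a set $F'$ of its corners, which is a single corner, the two ends of a side, or all four corners. It demands that exactly one $\xi\in F'$ have $s_\xi=\chi$.

**Lemma 4.1.** From a 3-CNF formula with $\nu$ variables and clauses in total, one can construct in polynomial time a set of constraints in a square of side $O(\nu)$ that is solvable if and only if the formula is satisfiable.

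**Proof.** We can fix any sign, and we can force any two neighbors to differ. A lattice path is therefore a wire, which may branch and which negates its input if its length is odd. Fixing two opposite corners of an upper square to $-1$ forces the other two to differ, although they are at even distance. With this device a wire can be made to copy or to negate, as desired.

Read $+1$ as true. Fixing one corner of an upper square to $-1$ gives the relation $\mathrm{One}$, which says that exactly one of three values is true. The system

$$\mathrm{One}(z,\neg x,a),\qquad \mathrm{One}(z,\neg y,b),\qquad \mathrm{One}(a,b,c)$$

is solvable in $a,b,c$ exactly when $z=x\wedge y$. It is planar with $x,y,z$ on the outside. Thus every planar circuit of bounded size can be realized in a block of bounded size. This includes a circuit that crosses two signals [McC81].

Use an array of blocks with a column for each variable and a row for each clause. Each block passes its variable downward and passes the disjunction of the clause's literals seen so far to the right. Each row starts with false and is required to end with true. ∎

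We next realize the squares as discs touching one graph. For small $h>0$ define $\lambda>0$ and $\theta$ by

$$(\sqrt2+\lambda)^2=1+(1+h)^2,\qquad \theta=h^2-\lambda^2 .$$

Then $\sqrt2\lambda=h+\theta/2$ and $h^2/(2\theta)=1+h/2+O(h^2)$. For integers $j,k$ define the disc $D_{jk}$ as follows.

| | center | radius |
|---|---|---|
| $j$ even (upper) | $(j,\ kh+\frac12)$ | $2^{-1/2}+\lambda k$ |
| $j$ odd (lower) | $(j,\ kh-\frac12)$ | $2^{-1/2}-\lambda k$ |

The *power* of a point with respect to a disc is its squared distance from the center minus the squared radius.

**Lemma 4.2.** Fix $r\ge2$. For small $h$ there are an explicit bounded function $g\in C^r(\mathbb R)$, with $g^{(i)}=O_r(h^{1-i})$ for $1\le i\le r$, and nodes $\xi_{jm}$ at mutual distances $\Omega(h)$, such that the following holds for $|k|\le1/(10h)$. The disc $D_{jk}$ touches the graph at the set $F$ of four nodes indexed by

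$$\{j-1,j\}\times\{2k-1,2k\}\quad(j\text{ even}),\qquad \{j-1,j\}\times\{2k,2k+1\}\quad(j\text{ odd}),$$

from above and from below respectively. Moreover, the power of $\Gamma(x)$ is at least $\min(\operatorname{dist}(x,F)^2,ch^2)$, with $c>0$ absolute.

**Proof.** Put $t=hy/\theta$. The powers of $(x,y)$ with respect to $D_{0k}$ and $D_{1k}$ are

$$\begin{aligned}
&x^2+y^2-y-\tfrac14+\theta\left[(k-t-\tfrac14)^2-(t+\tfrac14)^2\right],\\
&(x-1)^2+y^2+y-\tfrac14+\theta\left[(k-t+\tfrac14)^2-(t-\tfrac14)^2\right].
\end{aligned} \tag{4.1}$$

Let $\langle\cdot\rangle$ denote distance to the nearest integer. The minima of these two expressions over $k\in\mathbb Z$ agree on the curve

$$x=\tfrac12+y+\tfrac\theta2\left[t+\langle t-\tfrac14\rangle^2-\langle t+\tfrac14\rangle^2\right].$$

This curve is a polygon. On its segment $W_m=\{|t-m/2|\le\frac14\}$, the derivative $dx/dy$ is $1$ for even $m$ and $1+h$ for odd $m$. Over $[0,1]$ it is the graph of a function $g_0(x)=x-\frac12+O(h)$. Extend $g_0$ to be even with period 2.

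On $W_m$ the minimizing discs are $D_{0,\lceil m/2\rceil}$ and $D_{1,\lfloor m/2\rfloor}$. For $0.05\le x\le0.95$ their radii are positive, and by the choice of $\lambda$ they are externally tangent. So $W_m$ lies on their common tangent, and the common minimum of (4.1) is the squared distance to their point of contact.

With $l=m\bmod2$, that point has

$$y=\frac m2\cdot\frac{\sqrt2h-\lambda}{\sqrt2+l\lambda},\qquad t=\frac m2\left(1+(-1)^l\frac h4+O(h^2)\right).$$

For $|m|\le1/(5h)+2$ we get $|t-m/2|<1/20$, so the contact lies well inside $W_m$. Let $\xi_{jm}$ be the abscissa of its copy over $[j,j+1]$. This gives the stated contacts.

To bound the power, consider $D_{0k}$ and $x\ge0$; the other cases are symmetric. The radius is below $0.8$, so the power exceeds a positive constant when $x\le0.05$ or $x\ge0.9$. Between these values put $u=|k-t-\frac14|$.

- If $u\le0.5$, the point lies on $W_{2k-1}\cup W_{2k}$, and its power is its squared distance to the contact on that segment.
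- If $0.5<u<0.6$, it lies near an end of a neighboring segment, where the common minimum is already $\Omega(h^2)$.
- If $u\ge0.6$, its power is at least $\theta(u^2-\langle u\rangle^2)\ge\theta/5$.

Finally, let $g$ be the convolution of $g_0$ with an even, nonnegative, piecewise polynomial $C^r$ kernel of integral one, scaled to $[-c'h,c'h]$. This changes $g_0$ only within $c'h$ of its corners. Near integer $x$ the change is $O(h)$, and the power there exceeds a constant. Near the other corners the change is $O(c'h^2)$, and the power there is $\Omega(h^2)$. A small constant $c'$ preserves the bound. ∎

**Theorem 4.3.** When $d$ is part of the input, computing $\Phi_*$ to within 1 is NP-hard, even for unweighted data in $[-1,1]^2$ with coordinates of $O(\log n)$ bits and $n=d^{O(1)}$. Under ETH, this cannot be done in time $2^{d^{1/2-\mu}}n^{O(1)}$ for any $\mu>0$.

**Proof.** Fix a rational $\mu\in(0,\frac12)$. Given a formula, take the constraints of Lemma 4.1. Choose $h=\Theta(1/\nu)$ so that all their squares correspond to discs of Lemma 4.2 with $|j|\le1/h$. Put

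$$A=1/h+2,\qquad d=\lceil h^{-2-\mu}\rceil,\qquad M=\lceil h^{-C_0}\rceil,$$

where $C_0$ is a large absolute constant.

For constraint $k$, with sign $\chi_k$ and set $F_k'$, introduce a probe on the corresponding disc, with $c_k=1/r_k$. Let $X$ be the set of all contacts of these discs. Lemma 4.2 gives (3.1). In the variables $q_\xi=Q(\xi)/\sqrt{1+g'(\xi)^2}$, tangency gives

$$c_k(\Gamma(\xi)-z_k)\cdot Q(\xi)e_2=-\chi_kq_\xi .$$

Choose $a_\xi$ and $t_\xi$ so that

$$S=\sum_{\xi\in X}\Big(q_\xi+\tfrac12\sum_{k:\,\xi\in F'_k}\chi_k\Big)^2 .$$

If $F'_k=F_k$, take $v_k=0$. Otherwise direct $v_k$ from the center toward the single contact of $F_k'$, or toward the middle of the contact-free arc between its two contacts. The contacts are $\Omega(h)$ apart on a circle. Hence $v_k\cdot(\Gamma(\xi)-z_k)$ is constant on $F'_k$ and smaller by $\Omega(h^2|v_k|)$ on the rest of $F_k$.

Minimizing $\Psi$ amounts to selecting a contact for each probe and then minimizing a quadratic. Apart from a constant and the offset terms, the minimum of that quadratic is $O(|X|)=O(h^{-2})$ in modulus, because each node meets $O(1)$ probes. Take $|v_k|=h^{-5}$ for the nonzero offsets. For small $h$, an optimal selection then uses only the sets $F'_k$.

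For $\xi\in F_k'$, write $b_{k\xi}=1$ if probe $k$ selects $\xi$, and $b_{k\xi}=-1$ otherwise. Up to a known constant the quadratic is

$$\sum_\xi(q_\xi^2-L_\xi q_\xi),\qquad L_\xi=\sum_{k:\,\xi\in F_k'}\chi_kb_{k\xi},$$

and its minimum is $-\frac14\sum L_\xi^2$.

Let $n_\xi$ be the number of terms in $L_\xi$. We have $|L_\xi|=n_\xi$ for all $\xi$ exactly when there are signs $s_\xi$ with $\chi_kb_{k\xi}=s_\xi$ throughout. This says that the selected contact is the only one in $F'_k$ with $s_\xi=\chi_k$, which is constraint $k$. If instead $|L_\xi|<n_\xi$ for some $\xi$, the minimum increases by at least $n_\xi-1\ge1$.

Thus there is a computable $\Psi_0$ with the following property. If the formula is satisfiable, then $\Psi=\Psi_0$ for some values $q_\xi=O(1)$. If it is not, then $\Psi\ge\Psi_0+1$ for all functions $Q$.

It remains to pass to polynomials. In the satisfiable case, interpolate the optimal values by a sum $Q_0$ of smooth bumps of width $\Theta(h)$. Jackson's theorem, applied to $f'$, approximates any $f\in C^r(I)$ from $\Pi_d$ in the $C^1$ norm with error

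$$O_r\big(A(A/d)^{r-1}\max|f^{(r)}|\big).$$

For $f=g$ and $f=Q_0$ this is $O_r(h^{\mu(r-1)-2})$. For a large fixed $r$ and small $h$, it is below $\eta^2$. We obtain the polynomial $P_0$ required in Lemma 3.1 and, in the satisfiable case, $Q\in\Pi_d$ with $\|Q\|\le M$ and $\Psi(Q)\le\Psi_0+\frac14$.

By Corollary 3.2, computing $\Phi_*$ to within 1 on an instance with $n=\nu^{O(1)}$ decides satisfiability. Since $d=\Theta(\nu^{2+\mu})$, we have $d^{1/2-\mu}=o(\nu)$, which gives the last assertion. ∎

### Example 2. A perturbed parabola

In applications $n$ is usually much larger than $d$, so we now fix the degree. Put $D=\lceil d/2\rceil$. In the *list problem* we are given sets of integers $S_1,\dots,S_{4D}\subset[-B,B]$. We ask whether some odd polynomial $R$ of degree less than $2D$ has $R(j)\in S_j$ for every $j$.

**Lemma 4.4.** Fix a sufficiently large $D$. For $\nu$ large in terms of $D$, 3-coloring of graphs with $\nu$ vertices and maximum degree four reduces, in time $2^{O(\nu/D)}$, to the list problem with $B=2^{O(\nu/D)}$. The implied constants are absolute.

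**Proof.** Form a bipartite graph $\mathcal G$ with left nodes $1,\dots,D$ and right nodes $3D+1,\dots,4D$. Join $j$ to $k$ when $k-j$ is prime. The degrees are $O(D/\log D)$.

An odd polynomial $R$ of degree less than $2D$ may take arbitrary values at the left nodes, and is determined by them. If these values are integers, then $R$ is integer valued and $(2D-1)!\,R$ has integer coefficients. The primes $k-j$ exceed $2D$, so

$$R(k)\equiv R(j)\pmod{k-j}\qquad\text{for every edge }jk. \tag{4.2}$$

We use these congruences to carry colors along the edges.

*Routing.* We need a three-primes estimate [GreT10, Corollary 1.7 and (1.8)]. Take three integer affine forms in two variables, with fixed pairwise independent linear parts and constant terms $O(D)$, which are positive on a square of side $D$ within $O(D)$ of the origin. The number of lattice points in the square at which all three are prime is uniformly

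$$\Big(\prod_p\beta_p+o(1)\Big)\frac{D^2}{\log^3D}.$$

Here $\beta_p$ is $(1-1/p)^{-3}$ times the proportion of residue pairs at which no form vanishes modulo $p$.

Apply this to $k'-j$, $k'-j'$ and $k-j'$, in the variables $j',k'$, with $j$ even and $k$ odd. Then $\beta_2=2$, and $\beta_p\ge1-(p-1)^{-2}$ for odd $p$. So $\mathcal G$ has $\Omega(D^2/\log^3D)$ walks of length three from $j$ to $k$.

Distribute the vertices of the input graph evenly among the even left nodes, which we call their homes. Route each input edge fractionally. Divide it equally among the odd right nodes $k$, and then equally among the walks of length six that join its two homes and have midpoint $k$.

Each home has $O(\nu/D)$ edge ends, so each walk of length three carries $O(\nu\log^3D/D^4)$. Each edge of $\mathcal G$ occurs $O(D^2/\log^2D)$ times in such walks. Its load is therefore $O(\nu\log D/D^2)$. For each pair of homes, round the amounts on the walks up or down, preserving their total. This assigns one walk to each input edge and adds only $O_D(1)$ to the loads.

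Give each traversal of an edge a slot holding one color. At every node, check that consecutive slots of each walk through it agree. At a home, also check that its vertices can be colored so that each outgoing walk begins with the color of its vertex, and each incoming walk ends with a color different from that of its vertex. All checks can be passed simultaneously exactly when the input graph is 3-colorable.

*Encoding.* A residue modulo a prime above $2D$ can hold $\lfloor\log_3 2D\rfloor$ colors. For some $m=O(\nu/D^2)$, we can thus fix for each edge $jk$ a map from $(\mathbb Z/(k-j))^m$ onto the colorings of its slots.

Let $\Lambda\le4^{4D}$ be the product of the primes up to $4D$. On $[-5D,5D]$, the Lagrange polynomials for the nodes $-D,\dots,D$ are bounded by

$$(6D)^{2D}/(D!)^2=2^{O(D)}. \tag{4.3}$$

So there is an odd integer $b=2^{O(D)}$ such that $|R|<b/2$ on this interval whenever $R$ is odd, has degree less than $2D$, and is bounded by $\Lambda$ at the left nodes.

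Put $B=(b^m-1)/2$. Each integer in $[-B,B]$ has a unique expansion in base $b$ with $m$ digits of modulus less than $b/2$. At a node of $\mathcal G$, the residues of these digits specify colors for all incident slots. The list of that node consists of the integers that pass its check. At left nodes we also require all digits to lie in $[0,\Lambda)$. For $D<j\le3D$, let $S_j$ contain every integer in $[-B,B]$. Enumeration produces the lists in the stated time.

Suppose the left values have digits in $[0,\Lambda)$, and let $R_t$ be the odd interpolant of their $t$th digits. Then $R=\sum_tb^tR_t$, and by the choice of $b$ the digits of $R(k)$ are the integers $R_t(k)$. By (4.2), the two ends of every edge specify the same colors. A solution of the list problem therefore passes all checks consistently.

Conversely, the primes at any one left node are distinct. The Chinese remainder theorem realizes every coloring of the slots by digits in $[0,\Lambda)$, so a 3-coloring gives a solution of the list problem. ∎

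**Theorem 4.5.** Under ETH there are constants $c>0$ and $d_0$ such that, for every fixed $d\ge d_0$, no algorithm computes $\Phi_*$ to within 1 in time $O(n^{cd})$. This holds for unweighted data in $[-1,1]^2$ with coordinates of $O(\log n)$ bits.

**Proof.** Take a list problem with nonempty lists. Let $g(x)=P_0(x)=x^2$, $A=5D$, and $X=\{\pm1,\dots,\pm4D\}$. For $z_j=(0,j^2+\frac12)$,

$$|\Gamma(x)-z_j|^2=j^2+\tfrac14+(x^2-j^2)^2 .$$

So (3.1) holds with $F=\{j,-j\}$.

Write $S_j=\{s_1<\dots<s_l\}$. Put $a_{\pm j}=\frac12$, $t_j=s_1$ and $t_{-j}=-s_l$. For each $i<l$, place at $z_j$ a probe with weight $s_{i+1}-s_i$ and offset $(-m_i/(2j),0)$, where $m_i=(s_i+s_{i+1})/2$.

Let $E$ and $R$ be the even and odd parts of $Q\in\Pi_d$. The $i$th probe contributes

$$-(s_{i+1}-s_i)\big(E(j)+|R(j)-m_i|\big)$$

to $T$. Up to a constant, the terms of $\Psi$ belonging to $j$ therefore sum to

$$E(j)^2+R(j)^2-(s_1+s_l)R(j)-\sum_{i<l}(s_{i+1}-s_i)|R(j)-m_i| .$$

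As a function of $R(j)$, the last two terms have the same slopes and breakpoints as $\min_i(s_i^2-2s_iR(j))$. Hence, for a computable $\Psi_0$,

$$\Psi(Q)=\Psi_0+\sum_{j=1}^{4D}\Big[E(j)^2+\operatorname{dist}(R(j),S_j)^2\Big]. \tag{4.4}$$

A solution $R$ of the list problem has $\Psi(R)=\Psi_0$. By (4.3) and Markov's inequality it also has $\|R\|\le2^{O(D)}B$.

Conversely, suppose $\Psi(Q)<\Psi_0+2^{-4D}$. Round each $R(j)$ to the nearest member of $S_j$, and extend the result oddly to $-4D,\dots,4D$. Each value moves by less than $2^{-2D}$. The differences of order $2D$ of the rounded sequence are thus integers of modulus less than 1, and so vanish. The sequence comes from an odd polynomial of degree less than $2D$, which solves the list problem.

Apply Corollary 3.2 with a sufficiently large $M=2^{O(D)}B$. Together with Lemma 4.4, it reduces 3-coloring to an instance of (ODR) with $n=2^{O(\nu/d)}$, where the implied constant is absolute. An $O(n^{cd})$ algorithm would then solve 3-coloring in time $2^{O(c\nu+\nu/d)}$.

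Under ETH there is $q>0$ such that 3-coloring of graphs of maximum degree four cannot be solved in time $2^{q\nu}\nu^{O(1)}$ [CygFG17, Lemma 1]. Taking $c$ small and $d_0$ large gives a contradiction. ∎

Under ETH, then, the best exponent of $n$ for large fixed degree is $\Theta(d)$, and for $n$ polynomial in $d$ the power $1/2$ in Theorem 2.4 cannot be lowered. Problem (1.1), on the same data, needs a single QR factorization.
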